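# Noisy, or Just Moving? Minimax Limits of Preference Optimization When Strong Preferences Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound for Non-Stationary Direct Preference Optimization (NS-DPO; Son et al., 2025) grows exponentially with the reward scale $\tau$. We determine how far this can be improved on a basic log-linear instance. Feature differences are uniform on the unit sphere in a fixed dimension $d\ge2$. The optimal parameter has norm in $[1/2,1]$ and moves by at most $v$ per comparison, over a horizon of at least $1/v$. Both $\tau\ge1$ and $v$ are known, and $\tau v$ is small.

Fisher information suggests that the regret, divided by $\tau$, should be of order $(\tau v)^{2/3}$. This fails for strong preferences, because drift can imitate Bradley–Terry noise. For $d=2,3,4$ the minimax rate is, up to logarithms,
$$\min\{1,\ (\tau v)^{2/3}(1+\tau^2v)^{d/3}\}.$$
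In every dimension we find the exponent at which learning becomes impossible: $\tau=v^{-2/3}$ for $d=2$, $v^{-5/8}$ for $d=3$, and $v^{-3/5}$ for all $d\ge4$. Unregularised NS-DPO with the best fixed discount has exact rate $\min\{1,(\tau v)^{2/3}+(\tau^2v)^{4/5}\}$, so it fails already at $\tau=v^{-1/2}$.

## 1 Introduction

A KL-regularised policy depends both on which response people prefer and on how strongly they prefer it. Direct Preference Optimization (Rafailov et al., 2023) reads this strength from the consistency of the labels: fewer contradictions mean a larger reward gap.

Drifting preferences also produce contradictions. Son et al. (2025) observe that stationary methods mistake drift for label noise, and they propose NS-DPO, which discounts old comparisons. Their tracking error carries a non-linearity coefficient that is exponential in the reward scale $\tau$. For well-spread features one would hope to replace it by a Fisher information calculation. A comparison carries information of order $1/\tau$ about the strength. A window of $h$ comparisons at drift speed $v$ should then give squared error $\tau/h+v^2h^2$, which is of order $(\tau v)^{2/3}$ at best.

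We show that NS-DPO loses this rate beyond $\tau=v^{-1/7}$, and that every algorithm loses it beyond roughly $\tau=v^{-1/2}$. Past that point, the indifference boundary can move by several logits between two informative comparisons. The strength must then be learned from rare pairs of nearly simultaneous comparisons.

**Related work.** The analysis of Son et al. builds on weighted estimators for generalised linear bandits (Faury et al., 2021; Wang et al., 2023). Huang and Wang (2025) prove near-minimax rates with drift exponent $2/3$ for strongly convex population losses, including logistic regression. They treat the curvature as a constant. Brock and Nagler (2026) obtain the same exponent for exponentially weighted linear regression. Neither determines the dependence on the reward scale. For stationary logistic regression with Gaussian features, that dependence is studied by Hsu and Mazumdar (2024) and Chen and Mazumdar (2026). The latter prove a lower bound of order $\tau/n$ on the squared relative error of the norm.

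We borrow several ideas.

- Wang and Louis (2003) found random effects that preserve the logistic link and change only its scale. Lee and Dunson (2024) wrote them as Gaussian scale mixtures, and Lemma 1 adapts that representation.
- Hiding noise in a rough mean, and recovering it from nearby pairs, is the method of Shen et al. (2020) for nonparametric variance estimation.
- Our pilot estimator follows Helmbold and Long (1994).
- Lemma 4 uses a Müntz–Legendre test function (Borwein et al., 1994).

**Main contributions.** For the instance of Section 2, under Assumptions 1 and 2, we prove a lower bound for all algorithms whose exponent depends on the dimension. We match it up to logarithms when $d\le4$, and in every dimension when $\tau^2v\le1$. For $d\ge5$ we match its learnability threshold. We also find the rate of NS-DPO up to constants.

## 2 Preliminaries

**The instance.** Prompts $x$ are uniform on the unit sphere of $\mathbb R^d$. There are two responses, with features $\phi(x,\pm)=\pm x/2$, and the reference policy is uniform. The log-linear policies are $\pi_\theta(+|x)=\sigma(x\cdot\theta)$ with $\|\theta\|\le1$, where $\sigma$ is the logistic function.

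At time $t$ the reward is $\tau\,\phi\cdot\theta_t$, and the KL penalty has coefficient $\tau$. The optimal policy is therefore $\pi_{\theta_t}$.

**Dynamic Bradley–Terry data.** At each time $t<T$, an independent prompt $x_t$ is drawn and its two responses are compared. The label $o_t\in\{0,1\}$ satisfies
$$\mathbb P(o_t=1\mid x_t)=\sigma(\tau x_t\cdot\theta_t).$$
The features are bounded, the parameter is identifiable, and the coverage coefficient of Son et al. equals one. Their non-linearity coefficient is of order $e^\tau$.

**NS-DPO.** For $\gamma\in(0,1]$, NS-DPO returns $\pi_{\hat\theta}$, where $\hat\theta$ minimises
$$\mathcal L_\gamma(\theta)=-\sum_{t<T}\gamma^{T-1-t}\log\sigma\big((2o_t-1)\tau x_t\cdot\theta\big)$$
over the unit ball. This is the training loss of Son et al., without the ridge term that they add for analysis.

**Notation.** Constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d$. We write $\theta_t=r_t\omega_t$ with $r_t=\|\theta_t\|$. With $v$ the bound on the drift per step, set
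$$R=\lceil100\log(1/v)\rceil,\qquad d_*=\min(d,4).$$

## 3 Learning Preference Strength Under Drift

Our estimators return $\pi_{\hat r\bar\omega}$. The direction $\bar\omega$ is the normalised average of $(2o_t-1)x_t$ over the last $\lceil v^{-2/3}\rceil$ steps. The difficulty lies in estimating the strength $r_T$.

**Blocks and local coordinates.** Fix an accuracy $\delta$ and a block size $m$. The *blocks* are the last $\lfloor\delta/(vm)\rfloor$ disjoint runs of $m$ consecutive even times.

Put $\epsilon_0=1/\tau+\sqrt v$. For each block, choose a unit vector $\hat\omega$ whose rule $1\{x\cdot\hat\omega>0\}$ makes the fewest mistakes on the $\lceil1/\epsilon_0\rceil$ odd times preceding the block. Within the block, write
$$x_t=(y_t/\tau)\hat\omega+\sqrt{1-y_t^2/\tau^2}\,z_t,\qquad z_t\perp\hat\omega,\quad\|z_t\|=1.$$
Let $D=C_1R\tau\epsilon_0$ for a large constant $C_1$. Let $f$ be the density at zero of one coordinate of $x$. The symbol $\operatorname{avg}_{s\ne t}$ averages over ordered pairs lying in a common block.

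**Inversion estimator.** For $\eta\ge0$, define
$$I_{st}(\eta)=1\Big\{o_s=1,\ o_t=0,\ y_t-y_s\ge\eta,\ |y_s|,|y_t|\le2D,\ \|z_s-z_t\|\le\tfrac1{2D}\Big\}.$$
This records two similar, nearly simultaneous comparisons that were labelled in the wrong order. With $\varpi=\mathbb P(\|z_s-z_t\|\le\frac1{2D})$, set
$$\hat F(\eta)=\frac{\tau^2}{f^2\varpi}\operatorname{avg}_{s\ne t}I_{st}(\eta).$$
We fit this curve by the family
$$F_{r,\mu}(\eta)=\frac1{r^2}\int K\big(r(\eta+\xi)\big)\,\mu(d\xi),\qquad K(w)=\int_w^\infty\frac{q\,dq}{e^q-1}.$$
Choose $(\hat r,\hat\mu)$ to minimise $\|\hat F-F_{r,\mu}\|_{L^2(0,\infty)}$ over $r\in[1/2,1]$ and probability measures $\mu$ on $[-1,1]$. The measure $\mu$ absorbs the unknown displacement of the boundary between the two comparisons.

**Moment estimator.** In higher dimensions similar prompts are rare, so we also give an estimator that uses all pairs in a block. Let $E_t=(o_t-1\{y_t>0\})1\{|y_t|\le2D\}$, and set
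$$A_t=-\frac{2\tau}{f}y_tE_t,\qquad B_t=\frac{\tau\sqrt{d-1}}fE_tz_t,\qquad \hat Q=\operatorname{avg}_tA_t-\operatorname{avg}_{s\ne t}B_s\cdot B_t.$$
Choose $\hat r\in[1/2,1]$ so that $\pi^2/(3\hat r^2)$ is closest to $\hat Q$.

## 4 Theoretical Analysis of Strong Drifting Preferences

**Performance measure.** Let $\mathcal J_T$ be the KL-regularised objective at time $T$. We divide the regret of Son et al. by the reward scale:
$$\operatorname{Reg}(\pi)=\frac{\mathcal J_T(\pi_{\theta_T})-\mathcal J_T(\pi)}\tau=\mathbb E_x\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\theta_T}(\cdot|x)\big).$$

**Assumption 1.** (Gradual drift) The path is fixed before the data are drawn. It satisfies $1/2\le\|\theta_t\|\le1$ and $\|\theta_{t+1}-\theta_t\|\le v$.

**Assumption 2.** (Range) The learner knows $\tau$ and $v$. They satisfy $\tau\ge1$, $vT\ge1$ and $\tau v\le c_0$, for a small constant $c_0=c_0(d)$.

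Under Assumption 1, the reference policy has regret of order one.

**Remark.** Assumption 1 spreads a variation budget $B_T=vT$ evenly over time, and some restriction of this kind is necessary. Under a total budget alone, $\theta_T$ can differ from $\theta_{T-1}$ by $\min(B_T,1/2)$ without affecting the data. Every learner then has worst-case regret at least $c\min(B_T,1)^2$. So the rate $\tilde O(dB_T^{3/4}n^{-1/4})$ of Son et al. cannot hold as stated. The step of their proof that averages over horizons fails for increments close to $T$. Our lower bound does not use such jumps.

### 4.1 Theoretical Results

Let $\mathcal R^*$ be the infimum, over all learners, of the largest expected regret over paths satisfying Assumption 1. Learners may return any policy. Define $\mathcal R^{\rm NS}$ in the same way, with the infimum taken only over NS-DPO with a deterministic $\gamma$. All results below assume $d\ge2$ and Assumption 2.

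**Theorem 1.** (Lower bound) We have $\mathcal R^*\ge c(\tau v)^{2/3}$ and
$$\mathcal R^*\ge c\min\big\{1,\ R^{-18}(\tau v)^{2/3}(1+\tau^2v)^{d_*/3}\big\}.$$

The proof raises the strength while adding a fast fluctuation that exactly replaces the lost label noise. Slower fluctuations then hide which comparisons were close to the boundary.

**Theorem 2.** (Upper bounds) We have
$$\mathcal R^*\le R^{C}(\tau v)^{2/3}(1+\tau^2v)^{d/3}.$$
If $\tau^2v\ge1$, then also $\mathcal R^*\le R^{C}(\tau^5v^3)^{4/7}$.

**Theorem 3.** (Exact rate of NS-DPO)
$$\mathcal R^{\rm NS}\asymp\min\big\{1,\ (\tau v)^{2/3}+(\tau^2v)^{4/5}\big\}.$$

The second term arises because pooling comparisons across a moving boundary shrinks the fitted reward. Substituting $\tau=v^{-b}$ in the three theorems gives the thresholds.

**Corollary 1.** (Learnability) Fix $b\in[0,1)$, let $\tau=v^{-b}$, and let $v\to0$. Put $b_d=(d_*+2)/(2d_*+2)$.

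1. If $b<b_d$, then $\mathcal R^*\to0$. If $b>b_d$, then $\mathcal R^*$ stays bounded away from zero.
2. $\mathcal R^{\rm NS}\to0$ if and only if $b<1/2$.
3. NS-DPO is minimax optimal up to constants for $b\le1/7$. It is suboptimal by a power of $1/v$ for $1/7<b<b_d$.

## 5 Conclusion

On this instance, the exponential dependence on the reward scale can be made polynomial, but it cannot be reduced to what Fisher information predicts. Between $\tau=v^{-1/2}$ and $\tau=v^{-b_d}$, no discount makes NS-DPO consistent, while estimators based on pairs of comparisons succeed.

For $d\ge5$, our bounds on the rate do not match within that range. The lower bound uses the fact that feature differences have constant norm, and we do not claim it for general features. We have not optimised the logarithms or studied adaptation to unknown $\tau$ and $v$.

## Appendix Contents

Appendices A, B and C prove Theorems 1, 2 and 3. Symbols introduced in an appendix are local to it. Since $v\le c_0$, we may take $v$ small and $R$ large.

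Two facts are used throughout. First, $\mathbb P(|x\cdot\omega|\le u)\le Cu$ for every unit vector $\omega$.

Second, regret is equivalent to squared estimation error. On the unit ball, $\operatorname{Reg}(\pi_\theta)\asymp\|\theta-\theta_T\|^2$. For an arbitrary policy $\pi$, let $\pi_{\hat\theta}(+|\cdot)$ be an $L^2$-nearest member of the class to $\pi(+|\cdot)$. Pinsker's inequality and the triangle inequality give $\operatorname{Reg}(\pi)\ge c\|\hat\theta-\theta_T\|^2$.

## A Lower Bound

### A.1 The Fisher Term

Compare $\theta_t=e_1/2$ with $\theta_t=(1/2+(\delta-v(T-t))_+)e_1$. At most $\delta/v$ observations differ in law. Each contributes KL divergence at most
$$\mathbb E\big[(\tau\delta\,x\cdot e_1)^2e^{-\tau|x\cdot e_1|/2}\big]\le C\delta^2/\tau.$$
Le Cam's method with $\delta=c(\tau v)^{1/3}$ proves the first bound of Theorem 1. This implies the second bound when $\tau^2v<R^6$. From now on, assume $\tau^2v\ge R^6$.

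### A.2 Exchanging Noise for Drift

Let $\Gamma=(G,g_1,g_2,\dots)$ have independent entries $G\sim N(0,I_d)$ and $g_k\sim N(0,I_2)$. Put $|\Gamma|^2=\|G\|^2+\sum_k\|g_k\|^2/k^2$, so that $\mathbb Ee^{|\Gamma|^2/4}\le C$. For $a\in[2,5/2]$, define
$$Z(a,\Gamma)=\sqrt V\,G,\qquad V=1+\sum_{k\ge1}k^{-2}\big(\|g_k\|^2+2\log(1-a^{-2})\big)_+.$$

**Lemma 1.** Let $\|x\|=1$, and let $\varepsilon$ be an independent standard logistic variable. The law of $x\cdot Z(a,\Gamma)+\varepsilon/a$ does not depend on $a$.

*Proof.* Each positive part is zero with probability $a^{-2}$, and is otherwise exponential with mean 2. So $x\cdot Z$ has characteristic function
$$\mathbb Ee^{-u^2V/2}=e^{-u^2/2}\prod_k\frac{1+u^2/(a^2k^2)}{1+u^2/k^2}.$$
By Euler's product, $\varepsilon/a$ has characteristic function $\frac{\pi u/a}{\sinh(\pi u/a)}=\prod_k(1+u^2/(a^2k^2))^{-1}$. The factors involving $a$ cancel. ∎

Since $1\le V\le1+|\Gamma|^2$, we have $\|Z\|\le1+|\Gamma|^2$, and $Z$ is $C|\Gamma|$-Lipschitz in $a$. On $\{|\Gamma|^2\le2R\}$, it is $CR$-Lipschitz in $\Gamma$.

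### A.3 The Random Path

Let $\zeta=2^L$ be the largest power of two not exceeding $\tau\sqrt v/R^3$. Set
$$\Lambda=\tau v(\tau^2v)^{d_*/2},\qquad\delta=\min\{\tfrac12,\Lambda^{1/3}R^{-9}\},\qquad m=\lceil R^3/(\tau v)\rceil,$$
and $t_0=T-\lceil\delta/v\rceil-2\zeta m$. Then
$$L<R,\qquad \zeta m\le2/\sqrt v,\qquad T-t_0<1/v,\qquad\zeta^2mR/\tau\le2/R^2.\tag{1}$$

**Fast fluctuation.** Let $\Gamma^{(0)}=0$, and let $\Gamma^{(1)},\Gamma^{(2)},\dots$ be independent copies of $\Gamma$. At $t=t_0+(j+u)m$ with $j\ge0$ and $u\in[0,1)$, put
$$\Gamma_t=\cos(\pi u/2)\,\Gamma^{(j)}+\sin(\pi u/2)\,\Gamma^{(j+1)}.$$
Put $\Gamma_t=0$ for $t\le t_0$. For $t\ge t_0+m$, $\Gamma_t$ has the law of $\Gamma$.

**Slow fluctuations.** Let $U=(U_{lj})$ be independent vectors in $\mathbb R^d$ with density proportional to $e^{-\|u\|}$. Put
$$S_t=\sum_{l=0}^L2^l\sum_{j\ge1}\psi_{lj}(t)U_{lj},\qquad\psi_{lj}(t)=\Big(1-\Big|\frac{t-t_0}{2^lm}-j\Big|\Big)_+.$$

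**The path.** For $\lambda\in[0,\delta]$, let $a_t=2+\lambda(1-v(T-t)/\delta)_+$ and
$$\theta_t=a_t\Big(\frac{e_1}3+\frac{S_t+Z(a_t,\Gamma_t)}\tau\Big).$$
Only *ramp times*, meaning $t>T-\delta/v$, depend on $\lambda$.

Let $\mathcal G$ be the event that $\|U_{lj}\|\le R$ and $|\Gamma^{(j)}|^2\le R$ for all variables affecting times up to $T$. There are at most $CR/v$ of them, so $\mathbb P(\mathcal G^c)\le v^{20}$. On $\mathcal G$ we have $\|S_t\|\le2\zeta R$ and $\|Z\|\le3R$. Hence $\|\theta_t-a_te_1/3\|\le3\sqrt v$, and
$$\|\theta_{t+1}-\theta_t\|\le v(\tfrac13+\sqrt v)+C(R^2/m+\sqrt R\,v)/\tau\le v.$$
So Assumption 1 holds on $\mathcal G$. Also $\delta\ge v^{1/3}R^{-9}\gg\sqrt v$, so the possible values of $\theta_T$ under $\lambda=0$ and $\lambda=\delta$ are at least $\delta/4$ apart.

By Le Cam's method, it now suffices to show that the two data laws, averaged over the path, have total variation distance $o(1)$ as $v\to0$.

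### A.4 Reduction to Pairs

With independent logistic variables $\varepsilon_t$, we can write $o_t=1\{M_t+W_t>0\}$, where
$$M_t=x_t\cdot(\tau e_1/3+S_t),\qquad W_t=x_t\cdot Z(a_t,\Gamma_t)+\varepsilon_t/a_t.$$
The data up to time $t_0$ are independent of the rest, and their law is free of $\lambda$. We discard them and consider only times in $(t_0,T)$.

Call $t$ a *candidate* if $\tau|x_t\cdot e_1|\le18\zeta R$. Call a candidate *active* if $|M_t|\le4R$. Modify the experiment as follows:

- non-candidates receive the label $1\{x_t\cdot e_1>0\}$;
- inactive candidates receive the label $1\{M_t>0\}$.

If $\mathcal G$ holds and all $|\varepsilon_t|\le R$, no label changes. The modification therefore costs $o(1)$ in total variation. A candidate's modified label is still nondecreasing in $M_t$.

Now condition on the prompts. Link candidates at distance at most $2\zeta m$, and call the connected components *clusters*. Different clusters use disjoint random variables, so their labels are independent.

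By (1), a given run of $2\zeta m$ times contains a candidate with probability at most $C\zeta^2mR/\tau\le1/e$. So with probability at least $1-e^{-R}/v$, every cluster has at most $2R$ members. Fix such prompts and one cluster.

Let $P_\lambda(o)$ be the probability of the cluster's label vector $o$, and let $p_\lambda(o|U)$ be its probability given $U$. A *pair* is an ordered pair $(s,t)$ of distinct times with $s$ a ramp time and $|s-t|\le2m$. Put $\mathcal E_{st}=\{|M_s|,|M_t|\le4R\}$. We claim that
$$|\partial_\lambda p_\lambda(o|U)|\le CR^4\,p_\lambda(o|U)\sum_{(s,t)\text{ in the cluster}}1_{\mathcal E_{st}}.\tag2$$

If the sum is zero, no active ramp time shares a variable $\Gamma^{(j)}$ with another active time. Each contributes a separate factor to $p_\lambda$, and Lemma 1 shows that this factor is free of $\lambda$.

Otherwise, either $p_\lambda(o|U)$ vanishes for all $\lambda$, or it equals $\mathbb E_\Gamma q$, where
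$$q=\prod_{t\text{ active}}\sigma\big((2o_t-1)a_t(M_t+x_t\cdot Z(a_t,\Gamma_t))\big).$$
Let $Y=\sum_t(R+|\Gamma_t|^2)$, summed over the cluster. Then $q\ge e^{-CY}$ and $|\partial_\lambda q|\le CYq$. Jensen's inequality gives $p_\lambda\ge e^{-CR^2}$. The exponential moment of $|\Gamma|^2$ gives $\mathbb E[Y1\{Y>R^4\}]\le e^{-cR^3}\le p_\lambda$. Hence $\mathbb E[Yq]\le(R^4+1)p_\lambda$, which proves (2).

### A.5 Hiding the Pairs

Fix a pair $(s,t)$. Call a level $l\in\{0,\dots,L\}$ *free* if
$$|M_{t'}|>2^l+4R\quad\text{for all }t'\notin\{s,t\}\text{ with }|t'-s|\le2^{l+1}m.$$
Partition $\mathcal E_{st}$ into events $\mathcal E^l_{st}$ according to the largest free level, using $l=0$ if no level is free. Let $\rho$ be the sine of the angle between $x_s$ and $x_t$, and put $\chi^l_{st}=\min\{1,(2^l\rho)^{-2}\}$.

**Lemma 2.** For every pair in the cluster, $P_\lambda(\mathcal E^l_{st},o)\le CR^2\chi^l_{st}P_\lambda(o)$.

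*Proof.* This is trivial for $l<3$. For $l\ge3$, choose $j\ge1$ with $\psi_{lj}(s)\ge1/2$. Then $\psi_{lj}(t)\ge1/4$.

Translate $U_{lj}$ by a vector of norm at most one. The density of $U$ falls by a factor of at most $e$. On $\mathcal E^l_{st}$ the level $l$ is free, so no label outside $\{s,t\}$ changes.

The map $u\mapsto(x_s\cdot u,x_t\cdot u)$ has smallest singular value at least $\rho/\sqrt2$. Such translations can therefore move $(M_s,M_t)$ by any vector in $[-2^l\rho/8,2^l\rho/8]^2$. Use the displacements
$$9R\big(i(2o_s-1),\ i'(2o_t-1)\big),\qquad i,i'\in\mathbb Z\cap[0,\,2^l\rho/(72R)].$$
Each moves both margins towards their observed labels, so it does not decrease $p_\lambda(o|U)$ on $\mathcal E^l_{st}$. The translates of $\mathcal E^l_{st}$ are disjoint, because they place $(M_s,M_t)$ in disjoint squares. Thus
$$P_\lambda(o)\ge e^{-1}\max\{1,(2^l\rho/(72R))^2\}\,P_\lambda(\mathcal E^l_{st},o).\qquad∎$$

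A cluster has at most $4R^3$ triples $(s,t,l)$. Average (2) over $U$, then apply Cauchy–Schwarz and Lemma 2:
$$\sum_o\frac{(\partial_\lambda P_\lambda(o))^2}{P_\lambda(o)}\le CR^{11}\sum_{s,t,l}\sum_o\frac{P_\lambda(\mathcal E^l_{st},o)^2}{P_\lambda(o)}\le CR^{13}\sum_{s,t,l}\chi^l_{st}\,\mathbb P(\mathcal E^l_{st}\mid\text{prompts}).$$
Fisher information adds over independent clusters. So the total conditional information $\mathcal I_\lambda$ obeys the same bound, with the sum extended to all pairs.

We now average over prompts with $U$ fixed. Values of $U$ that violate the bound in $\mathcal G$ contribute $o(1)$ in total. For the others, $\|\tau e_1/3+S_t\|\ge\tau/4$. Hence
$$\mathbb P(|M_t|\le u)\le Cu/\tau,\qquad\mathbb P(|M_t|\le4R,\ \rho\le u\mid x_s)\le Cu^{d-2}R/\tau.$$
The second bound is the measure of a thin equatorial band intersected with two caps. Summing over dyadic values of $\rho$ gives
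$$\mathbb E[\chi^l_{st}1_{\mathcal E_{st}}]\le\frac{CR^2}{\tau^2}\sum_{i=0}^l4^{i-l}2^{-i(d-2)}\le\frac{CR^3}{\tau^2}\,4^{-l}\zeta^{4-d_*}.$$

For $l<L$, the event $\mathcal E^l_{st}$ also requires that level $l+1$ is not free. This depends only on the other prompts. By (1), it has probability at most $C2^lm\cdot2^lR/\tau\le C4^l/\zeta^2$. For $l=L$, the factor $4^l/\zeta^2$ equals one. In both cases,
$$\mathbb E[\chi^l_{st}1_{\mathcal E^l_{st}}]\le CR^3\tau^{-2}\zeta^{2-d_*}.$$

There are at most $4Rm\delta/v$ triples in all, and $\zeta^{2-d_*}\le CR^6(\tau^2v)^{1-d_*/2}$. Therefore
$$\mathbb E\big[\mathcal I_\lambda;\ \text{all clusters have size}\le2R\big]\le CR^{26}\delta/\Lambda+o(1).$$
The conditional total variation distance is at most $\frac12\int_0^\delta\sqrt{\mathcal I_\lambda}\,d\lambda$. By Jensen's inequality, the overall distance is at most $C(R^{26}\delta^3/\Lambda)^{1/2}+o(1)=o(1)$. Hence $\mathcal R^*\ge c\delta^2$, which proves Theorem 1. ∎

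## B Upper Bounds

For $\tau\le v^{-1/7}$ we have $(\tau^2v)^{4/5}\le(\tau v)^{2/3}$, so Theorem 2 follows from Theorem 3. Assume $\tau\ge v^{-1/7}$. We use these parameters:

| Estimator | $\delta$ | $m$ |
|---|---|---|
| Inversion | $(\tau v)^{1/3}(1+\tau^2v)^{d/6}$ | $\lfloor\min\{1/(8\tau v),\ \delta/v\}\rfloor$ |
| Moment, for $\tau^2v\ge1$ | $(\tau^5v^3)^{2/7}$ | $\lfloor\sqrt\delta/(8\tau v)\rfloor$ |

In each case we must prove that the squared error is at most $R^C\delta^2$. We may assume $\delta\le1/4$, since otherwise the reference policy suffices.

Both choices satisfy $\delta\ge(\tau v)^{1/3}$ and $2\le m\le\min\{1/(8\tau v),\delta/v\}$. The blocks contain $n\in[\delta/(2v),\delta/v]$ observations, and they and their pilots fit within the horizon. On the blocks, $|r_t-r_T|\le2\delta$. We also have $\|\omega_s-\omega_t\|\le2v|s-t|$ for all $s,t$.

### B.1 Direction and Local Model

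By symmetry, $\mathbb E(2o_t-1)x_t=\kappa_t\omega_t$ with $\kappa_t\in[c,1]$. The average over the last $h$ steps has mean squared distance at most $1/h+4v^2h^2$ from $\bar\kappa\omega_T$, where $\bar\kappa$ averages the $\kappa_t$. Thus $\mathbb E\|\bar\omega-\omega_T\|^2\le Cv^{2/3}\le C\delta^2$. It remains to estimate $r_T$.

**Lemma 3.** With probability at least $1-v$, every block satisfies $\|\hat\omega-\omega_t\|\le D/\tau$ at all its times $t$.

*Proof.* Let $t$ be the first time of a block, and let $h_0=\lceil1/\epsilon_0\rceil$. The rule defined by $\omega_t$ errs on each pilot observation with probability at most $C(1/\tau+vh_0)\le C\epsilon_0$. By Chernoff's bound, it makes at most $CR$ mistakes with probability at least $1-v^3$. In that case $\hat\omega$ and $\omega_t$ disagree on at most $CR$ pilot prompts.

We use the following consequence of the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). Given $h_0$ i.i.d. points and a class of sets of VC dimension $k$, with probability at least $1-\alpha$ every set in the class satisfies
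$$\mathbb P(A)\le2\hat{\mathbb P}(A)+C\,\frac{k\log(2h_0)+\log(1/\alpha)}{h_0}.$$
Apply this to the disagreement sets with $\alpha=v^3$. The disagreement probability is the angle divided by $\pi$, so $\|\hat\omega-\omega_t\|\le CR\epsilon_0$. Within a block, $\omega_t$ moves by at most $4vm\le1/(2\tau)$. A union bound over the blocks finishes the proof. ∎

Condition on the odd-time data and on this event. Its failure adds at most $v$ to the risk.

Let $J_t$ be the projection of $\tau\omega_t$ onto $\hat\omega^\perp$. Within a block,
$$\|J_t\|\le D,\qquad\|J_s-J_t\|\le4\tau vm\le1/2.$$
The vector $z_t$ is uniform and independent of $y_t$. Put $\beta=D^3/\tau^2$. Since $\tau\ge v^{-1/7}$,
$$\beta\le CR^3(\tau^{-2}+\sqrt v)\le\min\{1,CR^3\delta\}.$$
On $|y_t|\le2D$, the density of $y_t$ is $(f/\tau)(1+O(\beta))$, and the logit is $r_t(y_t+z_t\cdot J_t)+O(\beta)$. As $\log\sigma$ is 1-Lipschitz, the joint density of $(y_t,o_t)$ given $z_t$ on this range is
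$$(1+O(\beta))\,\frac f\tau\,\sigma\big((2o_t-1)r_t(y_t+z_t\cdot J_t)\big).\tag3$$

We also need a variance bound. Suppose $k_{st}$ depends on observations $s$ and $t$, with $\mathbb Ek_{st}^2\le\alpha_2$. Suppose its conditional expectation given either observation has second moment at most $\alpha_1$. Counting overlapping pairs gives
$$\operatorname{Var}(\operatorname{avg}_{s\ne t}k_{st})\le C\Big(\frac{\alpha_1}n+\frac{\alpha_2}{nm}\Big).\tag4$$

### B.2 Estimating the Inversion Curve

Put $p=y_s+z_s\cdot J_s$, $p'=y_t+z_t\cdot J_t$ and $\xi=z_t\cdot J_t-z_s\cdot J_s$. When $I_{st}(\eta)=1$, we have $|\xi|\le1$ and $p'-p\ge\eta+\xi$.

The identity $\sigma(p)\sigma(-p-q)=(\sigma(p+q)-\sigma(p))/(e^q-1)$ gives
$$\iint_{p'-p\ge u}\sigma(rp)\sigma(-rp')\,dp\,dp'=r^{-2}K(ru).$$
On $\{p'-p\ge\eta-1\}$ we have $|p|+|p'|+\eta\le3(p_-+p'_+)+3$. So on this region, for $r,r'\in[1/2,1]$,
$$\sigma(rp)\sigma(-r'p')\le e^{-(p_-+p'_+)/2}\le Ce^{-(|p|+|p'|+\eta)/6}.\tag5$$

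**Bias.** Let $\mu$ be the law of $\xi$ given $\|z_s-z_t\|\le1/(2D)$, averaged over pairs. Compute $\mathbb E\hat F$ from (3), and make three changes, each controlled by (5).

- Dropping the factors $1+O(\beta)$ costs $C\beta e^{-\eta/6}$.
- Removing the truncation adds only points with $|p|>D$ or $|p'|>D$, and costs $Ce^{-(D+\eta)/6}$.
- Replacing $r_s,r_t$ by $r_T$ costs $C\delta e^{-\eta/6}$, since $|\partial_r\sigma(rp)|\le|p|\sigma(rp)$.

Thus $|\mathbb E\hat F(\eta)-F_{r_T,\mu}(\eta)|\le CR^3\delta e^{-\eta/6}$.

**Variance.** By (5), $\mathbb EI_{st}\le C\varpi\tau^{-2}e^{-\eta/6}$. Also,
$$\mathbb E[I_{st}\mid x_s,o_s]\le C\frac\varpi\tau o_s\int_{p+\eta-1}^\infty e^{-p'_+/2}dp'\le C\frac\varpi\tau o_s\,e^{-(p+\eta)/8}.$$
On $\{o_s=1,|y_s|\le2D\}$, the density of $p$ is at most $Ce^{-p_-/2}/\tau$. So this conditional expectation has second moment at most $C\varpi^2\tau^{-3}e^{-\eta/4}$. Conditioning on observation $t$ is symmetric. By (4),
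$$\operatorname{Var}\hat F(\eta)\le Ce^{-\eta/6}\,\frac\tau n\Big(1+\frac\tau{\varpi m}\Big)\le CR^{d-2}\delta^2e^{-\eta/6}.$$
The last step uses $\tau/m\le C(1+\tau^2v)$, $\varpi\ge cD^{2-d}$ and $D\le CR\sqrt{1+\tau^2v}$.

Since $(\hat r,\hat\mu)$ minimises the distance to $\hat F$,
$$\mathbb E\|F_{\hat r,\hat\mu}-F_{r_T,\mu}\|_{L^2}^2\le4\,\mathbb E\|\hat F-F_{r_T,\mu}\|_{L^2}^2\le R^C\delta^2.$$
The following lemma, applied with $k=R$, completes the first bound of Theorem 2.

### B.3 Recovering the Strength

**Lemma 4.** For all sufficiently large integers $k$, all $r,r'\in[1/2,1]$, and all probability measures $\mu,\mu'$ on $[-1,1]$,
$$|r-r'|\le Ck^{10}\|F_{r,\mu}-F_{r',\mu'}\|_{L^2(0,\infty)}+e^{-k}.$$

*Proof.* Assume $q=r/r'<1$. Put
$$b_i(s)=\frac{i-s}{i+s},\qquad\Pi=\prod_{i=1}^kb_i,\qquad\Psi(s)=\frac{\Pi(s/r')^2}{1+s}.$$
The function $\Psi$ is rational, vanishes at infinity, and has its poles in the left half-plane. It is therefore the Laplace transform of a real function $\psi$ on $(0,\infty)$. Since $|\Pi|=1$ on the imaginary axis, Plancherel's theorem gives $\|\psi\|_{L^2}^2=1/2$.

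For $w>0$ we have $K(w)=\sum_{j\ge1}(w/j+1/j^2)e^{-jw}$. Hence
$$\int_0^\infty\psi(\eta)K(w+r\eta)\,d\eta=\sum_{j\ge1}T_j,\qquad T_j=e^{-jw}\Big[\Big(\frac wj+\frac1{j^2}\Big)\Psi(jr)-\frac rj\Psi'(jr)\Big].$$
Take $\eta_0=1+6\log k$ and $w=r(\eta_0+\xi)$ with $|\xi|\le1$. Then $3\log k\le w\le2+6\log k$.

*Terms with $j>k$.* On $[0,\infty)$ we have $|b_i|\le1$ and $|b_i'|\le2$. So $|\Psi|\le1$ and $|\Psi'|\le Ck$, and these terms sum to $O(k^{-3k})$.

The same holds with $r'$ in place of $r$. In that case the terms with $j\le k$ vanish, because $\Psi$ has double zeros at $r',2r',\dots,kr'$.

*The first term.* Let $A=\prod_{i=2}^kb_i(q)\ge\prod_{i=2}^kb_i(1)\ge k^{-2}$. All the $b_i$ are positive and decreasing at $q$. So $\Pi(q)\ge(1-q)A/2$ and $-\Pi'(q)\ge A/2$. It follows that
$$T_1\ge e^{-w}(1-q)A^2/8.$$

*Terms with $2\le j\le k$.* For $s\in[q,j]$ and any $i$,
$$\prod_{l\ne i}|b_l(s)|\le3\prod_{l=j+1}^kb_l(q)\le3j^2A.$$
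Here we used $b_l(q)\ge1/3$ for $l\ge2$, and $\prod_{l=2}^jb_l(q)\ge j^{-2}$. So $|\Pi'|\le6kj^2A$ on $[q,j]$. Since $\Pi(j)=0$, this gives $|\Pi(jq)|\le6kj^3A(1-q)$. Therefore
$$\sum_{j=2}^k|T_j|\le Ck^2(1+w)e^{-2w}(1-q)A^2\le T_1/2$$
for large $k$.

Integrating over $\mu$ and $\mu'$ now gives
$$\int_0^\infty\psi(\eta)\,(F_{r,\mu}-F_{r',\mu'})(\eta_0+\eta)\,d\eta\ge ck^{-10}(1-q)-Ck^{-3k}.$$
Cauchy–Schwarz and $r'-r\le1-q$ finish the proof. ∎

### B.4 The Moment Estimator

Here $\tau^2v\ge1$ and $\tau^5v^3\le1$. So $D\le CR\tau\sqrt v$ and $\beta D^2\le CR^5\tau^3v^{5/2}\le CR^5\sqrt v$.

The function $y\mapsto\sigma(r(y+u))$ is a distribution function with mean $-u$ and variance $\pi^2/(3r^2)$. Writing $\varphi(y)=\sigma(r(y+u))-1\{y>0\}$, we get
$$\int\varphi(y)\,dy=u,\qquad\int-2y\,\varphi(y)\,dy=u^2+\frac{\pi^2}{3r^2}.$$
Apply these with $u=z_t\cdot J_t$ and use (3). The truncation error is $O(De^{-D/2})=O(\beta)$. Hence
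$$\mathbb EA_t=\frac{\|J_t\|^2}{d-1}+\frac{\pi^2}{3r_t^2}+O(\beta D^2),\qquad\mathbb EB_t=\frac{J_t}{\sqrt{d-1}}+O(\beta D).$$
Since $\|J_s-J_t\|\le4\tau vm\le\sqrt\delta$,
$$\mathbb E\hat Q=\operatorname{avg}_t\frac{\pi^2}{3r_t^2}+\operatorname{avg}_{s\ne t}\frac{\|J_s-J_t\|^2}{2(d-1)}+O(\beta D^2)=\frac{\pi^2}{3r_T^2}+O(\delta).$$

Next, $\mathbb EA_t^2\le C\tau D^3$, $\mathbb E\|B_t\|^2\le C\tau D$ and $\|\mathbb EB_t\|\le CD$. By (4),
$$\operatorname{Var}\hat Q\le C\Big(\frac{\tau D^3}n+\frac{\tau^2D^2}{nm}\Big)\le CR^3\tau^5v^3\delta^{-3/2}=CR^3\delta^2.$$
The map $r\mapsto\pi^2/(3r^2)$ has a Lipschitz inverse on $[1/2,1]$. So $\mathbb E(\hat r-r_T)^2\le CR^3\delta^2$, which completes Theorem 2. ∎

## C Analysis of NS-DPO

Put $h=\sum_{t<T}\gamma^{T-1-t}$ and $w_t=\gamma^{T-1-t}/h$. Geometric sums give $w_t\le1/h$ and $1/(2h)\le\sum w_t^2\le1/h$. Define
$$\bar\theta=\sum w_t\theta_t,\qquad\Delta_t=\tau\|\theta_t-\bar\theta\|,\qquad s=\sum w_t\Delta_t^2,\qquad\nu=\sqrt{\tau/h}+s.$$

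### C.1 Local Expansion

Assume $\sum w_t\Delta_t^4\le4^{-4}$. Then some $\Delta_t\le1/4$, so after a rotation $\bar\theta=\bar re_1$ with $\bar r\ge1/4$. Introduce coordinates $a$ by
$$\theta=\bar\theta+(\bar ra_1,\ a_2/\tau,\ \dots,\ a_d/\tau).$$
Then $\|\theta-\bar\theta\|\le\|a\|$ and $\tau x\cdot\theta=y+\xi\cdot a$, where $y=\tau x\cdot\bar\theta$ and $\xi=(y,x\cdot e_2,\dots,x\cdot e_d)$.

From $\mathbb P(|y|\le u)\le Cu/\tau$ we obtain, for $0\le k\le6$ and $\Delta\ge0$,
$$\tau\,\mathbb E\big[(1+|y|)^k\min\{1,e^{(\Delta-|y|)/2}\}\big]\le C(1+\Delta)^{k+1}.\tag6$$
Let $\ell(a)=(\tau/h)\mathcal L_\gamma(\theta)$. Its gradient and Hessian at zero are
$$g=\tau\sum w_t\xi_t(\sigma(y_t)-o_t),\qquad\hat H=\tau\sum w_t\dot\sigma(y_t)\xi_t\xi_t^\top.$$

**Gradient.** Put $k_t=\tau x\cdot(\theta_t-\bar\theta)$. Since $\sum w_tk_t=0$,
$$\mathbb Eg=-\sum w_t\,\tau\mathbb E\big[\xi\big(\sigma(y+k_t)-\sigma(y)-\dot\sigma(y)k_t\big)\big].\tag7$$
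The factor multiplying $w_t$ is $O(\Delta_t^2)$. For $\Delta_t\le1$, this follows from Taylor's theorem and (6). For $\Delta_t>1$, use $|\sigma(y+k_t)-\sigma(y)|\le\min\{1,e^{\Delta_t-|y|}\}$ and (6). Hence $\|\mathbb Eg\|\le Cs$.

Similarly, $\mathbb E[(\sigma(y_t)-o_t)^2\mid x_t]\le C\min\{1,e^{\Delta_t-|y_t|}\}$, so
$$\mathbb E\|g-\mathbb Eg\|^2\le C\tau\sum w_t^2(1+\Delta_t)^3\le C\tau/h.$$
Together these give $\mathbb E\|g\|^2\le C\nu^2$.

**Curvature.** By symmetry, $H=\mathbb E\hat H$ is diagonal. Its diagonal entries are at most $C$ by (6). They are at least $c$, as one sees by restricting to $\tau|x\cdot e_1|\in[1/4,1/2]$. Also $\mathbb E\|\hat H-H\|^2\le C\tau/h$.

On $\|a\|\le1/2$, the third derivatives of $\ell$ are bounded by $C\tau\sum w_t(1+|y_t|)^3e^{-|y_t|/2}$. This has mean $O(1)$ and variance $O(\tau/h)$.

Let $\mathcal E$ be the event that this bound is at most a large constant, and that $\|g\|$ and $\|\hat H-H\|$ are at most small constants. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C\nu^2$.

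On $\mathcal E$, the convex function $\ell$ is $c$-strongly convex on a ball of constant radius about the feasible point $a=0$. So the minimiser satisfies $\|\hat a\|\le C\|g\|<1/4$. Consequently,
$$\mathbb E\|\hat\theta-\bar\theta\|^2\le C\nu^2.\tag8$$

If $\bar r=3/4$, then $\hat\theta$ is an interior point on $\mathcal E$, so $g+\hat H\hat a=O(\|\hat a\|^2)$. Thus $|g_1|\le C|\hat a_1|+C\|g\|(\|\hat H-H\|+\|g\|)$ on $\mathcal E$. Taking expectations, and using Cauchy–Schwarz on $\mathcal E^c$, gives
$$\mathbb E|g_1|\le C\,\mathbb E|\hat a_1|+C\nu^2.\tag9$$

### C.2 Upper Bound

Let $\varrho=(\tau v)^{2/3}+(\tau^2v)^{4/5}$. We may assume it is below a small constant. Take $\gamma=1-\varrho/\tau$.

Since $\tau/\varrho\le c_0^{1/3}/v\le T-1$, we have $h\asymp\tau/\varrho$ and $\sum w_t\|\theta_t-\theta_T\|^4\le C(vh)^4$. It follows that
$$s^2\le\sum w_t\Delta_t^4\le C(\tau^2v/\varrho)^4\le C\varrho,\qquad\|\bar\theta-\theta_T\|^2\le C(\tau v/\varrho)^2\le C\varrho.$$
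By (8), $\mathcal R^{\rm NS}\le C\varrho$.

### C.3 Lower Bound

Section A.1 already supplies the term $(\tau v)^{2/3}$. We show that every $\gamma$ has risk at least $c\min\{1,(\tau^2v)^{4/5}\}$ on some path. Fix a small constant $z_*$ and a large constant $C_2$.

**Long memory: $h\ge C_2\tau$.** Take
$$\theta_t=\tfrac34e_1+\frac{z_t}\tau e_2,\qquad z_t=\min\{\tau v,z_*/h\}\min\{T-t,h\}-\bar z,$$
where $\bar z$ makes $\sum w_tz_t=0$. This path satisfies Assumption 1, with $\bar\theta=\frac34e_1$ and $\Delta_t=|z_t|\le z_*$.

Ages $T-t$ above $h/2$ carry weight at least $1/2$. Ages at most $h/4$ carry weight at least $c$, because $\gamma\ge1-1/h$. Hence $s\ge c\min\{\tau vh,z_*\}^2$.

Expanding (7) one order further gives
$$\mathbb Eg_1=\frac s2\,\tau\mathbb E\big[-y\ddot\sigma(y)(x\cdot e_2)^2\big]+O(z_*s)\ge cs.$$
The last step holds because $-y\ddot\sigma(y)$ is nonnegative, and is at least $c$ when $\tau|x\cdot e_1|\in[1/4,1/2]$.

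The label noise on the same band gives $\operatorname{Var}g_1\ge c\tau/h$. By (6), the fourth central moment of $g_1$ is at most $C(\tau/h)^2$. Hölder's inequality then yields $\mathbb E|g_1-\mathbb Eg_1|\ge c\sqrt{\tau/h}$. So $\mathbb E|g_1|\ge c\nu$.

Since $\nu\le C_2^{-1/2}+z_*^2$ is small, (9) gives $\mathbb E|\hat a_1|\ge c\nu$. The first coordinate of $\hat\theta-\theta_T$ is $\frac34\hat a_1$. The risk is therefore at least
$$c\Big(\frac\tau h+\min\{\tau vh,z_*\}^4\Big)\ge c\min\{1,(\tau^2v)^{4/5}\}.$$

**Short memory: $h<C_2\tau$.** Take $\theta_t\equiv\frac34e_1$. Write $u_t=(2o_t-1)x_t=(u_{t1},u_t^\perp)$, and call $t$ a *flip* if $u_{t1}<0$. Then
$$-\partial_1\mathcal L_\gamma(\theta)=\sum_{t<T}\gamma^{T-1-t}\,\tau u_{t1}\,\sigma(-\tau u_t\cdot\theta),\tag{10}$$
and only flips contribute negatively.

Let $n_0=d\lceil\tau\rceil<T$, and let $M$ be a large integer constant. A flip has probability at most $\min\{1/2,C/\tau\}$. So with probability at least $e^{-CM}$, there is no flip of age at most $Mn_0$.

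Given this, with probability at least $c$ there are $d$ observations of age at most $n_0$ with $\tau u_{t1}\in[1/4,1/2]$. Their vectors $u_t^\perp\in\mathbb R^{d-1}$ are linearly dependent and have independent symmetric signs. So their convex hull contains zero with probability at least $2^{-d}$. In that case, for every $\theta$ in the unit ball, one of them has $\tau u_t\cdot\theta\le1/2$. It contributes at least $\gamma^{n_0}/12$ to (10).

The older flips are independent of these events. Uniformly in $\theta$, they subtract at most $\sum_{T-t>Mn_0}\gamma^{T-1-t}\tau(u_{t1})_-$. This sum has mean at most $C\gamma^{Mn_0}h/\tau\le CC_2\gamma^{Mn_0}$.

If such old times exist, then $h\ge j\gamma^j$ for $j=(M-1)n_0$, so $\gamma^{(M-1)n_0}\le C_2/(M-1)$. For large $M$, Markov's inequality bounds the subtracted amount by $\gamma^{n_0}/24$ with probability at least $1/2$.

So with constant probability, (10) is positive on the whole unit ball. The minimiser then lies on the boundary, and $\|\hat\theta-\theta_T\|\ge1/4$. This completes Theorem 3. ∎
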